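# Kolmogorov's Criterion and the Topology of Efficient Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a Banach space be ordered by a closed pointed convex cone with interior points. Let $M$ be a subset, not necessarily convex, with compact lower sections, such that Kolmogorov's criterion holds at every solution of every reference point problem over $M$. We prove that the efficient set of $M$ is path-connected, and that it is a retract of the space whenever it is closed. In particular, boundedly compact strict suns in Banach spaces are contractible and have acyclic sets of nearest points. If the outcome set of a semi-infinite problem is compact, of this type, and of dimension at most $n$, then under a constraint qualification $n$ active constraints characterize weak efficiency. We also construct a disconnected Chebyshev sun in a non-separable Banach space, and finite-dimensional suns with the homotopy type of any connected finite complex.

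**Zusammenfassung:** Ein Banachraum sei durch einen abgeschlossenen spitzen konvexen Kegel mit inneren Punkten geordnet. Hat eine Teilmenge kompakte untere Schnitte und gilt das Kolmogoroff-Kriterium in allen Lösungen aller Referenzpunktprobleme, so ist ihre effiziente Menge wegzusammenhängend und, falls abgeschlossen, ein Retrakt des Raumes. Anwendungen und Gegenbeispiele schließen sich an.

## 1. Introduction

G. Heinecke and W. Oettli [8] have given two kinds of conditions for weak efficiency under an arbitrary convex ordering. Their criterion of Kolmogorov type requires only regularity, whereas their reduction to $n$ active constraints rests on Helly's theorem, and thus on convexity. We ask how much of the convex theory follows from the validity of Kolmogorov's criterion alone.

Two earlier lines of work bear on this question. Efficient sets are known to be contractible in the convex case [12], [14] and, for the natural ordering of $\mathbb R^m$, in the non-convex setting of Benoist [5]. In approximation theory, the sets whose best approximations exist and are characterized by Kolmogorov's criterion are the strict suns. Vlasov [16] proved that a boundedly compact subset of a Banach space with acyclic sets of nearest points is a sun. The converse is a long-standing question [1], [3]. It has been established in special spaces [1], [6], and for strict suns in dimension at most three [2]. For non-strict suns it fails in dimension four [15].

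We treat both situations together, in a Banach space ordered by any closed pointed convex cone with interior points. If the lower sections are compact and the criterion holds at all solutions of all reference point problems, then the efficient set is path-connected (theorem 1). If moreover the efficient set is closed, it is a retract of the space (theorem 2). This gives the converse of Vlasov's theorem for boundedly compact strict suns in every Banach space. For compact outcome sets of this type and of dimension at most $n$, we obtain the reduction to $n$ active constraints without convexity, under the constraint qualification of [8] (theorem 3).

Finally we show that without compactness the efficient set can be disconnected (theorem 4). If the criterion is required at only one solution of each problem, it can have the homotopy type of any connected finite complex (theorem 5).

## 2. Preliminaries

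In Sections 2–6 the following is assumed:

- $Y\ne\{0\}$ is a real Banach space;
- $P\subset Y$ is a closed convex cone with $P\cap(-P)=\{0\}$, and $e\in\operatorname{int}P$;
- $M$ is a nonempty subset of the ordered space, and all sections $M_b:=M\cap(b-P)$ are compact.

We write $y\le z$ for $z-y\in P$, and $y<z$ for $z-y\in\operatorname{int}P$. The cone of continuous linear functionals which are nonnegative on $P$ is $P^*$. A point $y\in M$ is *efficient* iff $M_y=\{y\}$, and *weakly efficient* iff no $z\in M$ satisfies $z<y$. Let $E$ be the set of efficient points. By Zorn's lemma every nonempty section meets $E$.

Bounded sets have upper bounds. Hence:

(1) If $y_k\in M$ and $y_k\le b_k\to b$, then $(y_k)$ is relatively compact, with all cluster points in $M_b$.

We also need:

(2) If $Q\subset P\setminus\{0\}$ is compact, then $0\notin\operatorname{cl\,conv}Q$.

Indeed, at each point of $Q$ some element of $P^*$ is positive, and a finite sum of these is positive on all of $Q$. Closed convex hulls of compact sets are compact, and we use this without further mention.

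With $B:=\{y^*\in P^*\mid\langle y^*,e\rangle=1\}$ let
$$\sigma(y):=\min\{r\mid y\le re\}=\max\{\langle y^*,y\rangle\mid y^*\in B\}.$$
This function is sublinear, Lipschitz and increasing. For $b\in Y$ we consider the *reference point problem* (cf. [13])

(3) $\quad\min\{\sigma(y-b)\mid y\in M\}$,

with value $\tau(b)$ and solution set $N(b)$. The weakly efficient points are exactly the solutions of the problems (3). The function $\tau$ is Lipschitz and decreasing, and $\tau(b+re)=\tau(b)-r$. We set
$$\hat b:=b+\tau(b)e,\qquad U:=M+\operatorname{int}P=\{b\mid\tau(b)<0\}.$$
Then $N(b)=M_{\hat b}$. By (1), $N$ is upper semicontinuous, with nonempty compact values.

*Kolmogorov's criterion* for $y\in M$ in problem (3) reads

(4) $\quad\max\{\langle y^*,z-y\rangle\mid y^*\in B,\ \langle y^*,y-b\rangle=\sigma(y-b)\}\ge0\quad\forall z\in M.$

It always implies $y\in N(b)$. We call $M$ a *Kolmogorov set* iff (4) holds for all $b\in Y$ and all $y\in N(b)$.

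Problem (3) amounts to minimizing $r$ under the constraints $\langle y^*,y-b\rangle\le r$ $(y^*\in B)$. In this form (4) is the inconsistency condition of [8, Thm. 1]. By that theorem, $M$ is a Kolmogorov set if all these problems are strongly regular in their solutions.

**Lemma 1.**

(i) (4) holds if and only if $y\in N(y+\lambda(b-y))$ for all $\lambda>0$.

(ii) $M$ is a Kolmogorov set if and only if $y\in M$, $b\in U$, $y\le b$ imply $y+\lambda(b-y)\in U$ for all $\lambda>0$.

(iii) If $M$ is a Kolmogorov set, $p\in\operatorname{cl\,conv}N(b)$ and $s\ge0$, then
$$\tau(b+s(b-p))=(1+s)\tau(b),\qquad N(b)\subset N(b+s(b-p)).$$

*Proof.* (i) The maximum in (4) is the directional derivative of $\sigma$ at $v:=y-b$ in the direction $w:=z-y$. It therefore equals $\inf_{\lambda>0}[\sigma(\lambda v+w)-\sigma(\lambda v)]$. The bracket is $\sigma(z-c)-\sigma(y-c)$ with $c:=y+\lambda(b-y)$.

(ii) Adding a multiple of $e$ to $b$ does not change $N(b)$. So in (i) it suffices to consider $b=\hat b$, and then $b\ge y$. For $c\ge y$ with $\sigma(y-c)=0$ we have $y\in N(c)$ iff $c\notin U$. Thus $M$ is a Kolmogorov set iff every ray $\{y+\lambda q\mid\lambda>0\}$ with $y\in M$, $q\in P$ which has one point outside $U$ lies entirely outside $U$.

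(iii) Since $b+s(b-p)=\hat b+s(\hat b-p)-(1+s)\tau(b)e$, we may assume $\tau(b)=0$. Let $q\in P$ satisfy $\tau(b+q)=0$, and let $y\in N(b)$. Then $y\in N(b+q)$, and (i) gives $\tau(b+q+s(b+q-y))=0$ for all $s\ge0$. From
$$b+q\le b+q+s(b-y)\le b+q+s(b+q-y)$$
we obtain $\tau(b+q+s(b-y))=0$. Starting with $q=0$, induction and continuity show that $\tau(b+q)=0$ on the closed convex cone generated by $b-N(b)$. For these $q$ we have $N(b)=M_b\subset M_{b+q}=N(b+q)$. q.e.d.

For norms, (i) is the classical link between Kolmogorov's criterion and suns; see [3]. By (ii), the notion of a Kolmogorov set does not depend on $e$, and it includes all $M$ with $M+P$ convex. For $P=\mathbb R^m_+$ it also includes images of convex sets under mappings with continuous semistrictly quasiconvex components.

From here to the end of Section 6, $M$ is a Kolmogorov set.

## 3. Polygonal approximants

We shall move the reference point towards the convex hull of its solutions. Motions governed by the convex hull of nearest points are familiar for Euclidean distance functions [11], and Euler polygons are a standard tool for differential inclusions [4]. Lemma 1(iii) controls $\tau$ only in the direction opposite to our motion. This will suffice, because along a limit of polygons we can differentiate backwards in time.

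For $\delta\ge0$ let
$$N_\delta(b):=\operatorname{cl\,conv}\bigcup\{N(c)\mid\|c-b\|\le\delta\}.$$
For $0<\delta\le1$, a *$\delta$-chain* is a finite sequence $b_0,\dots,b_m$ with
$$b_j=b_{j-1}+h_j(p_j-b_{j-1}),\qquad0\le h_j\le\delta,\qquad p_j\in N_\delta(b_{j-1}).$$
Its *length* is $\sum h_j$.

**Lemma 2.** Let $\delta_k\to0$, $a_k\to a$ and $L_k\to L<\infty$. For each $k$ let a $\delta_k$-chain of length $L_k$ start at $a_k$.

(i) For every $\eta>0$ and all large $k$, the $k$-th chain satisfies $\hat b_j\le\hat a+\eta e$ and $p_j\in\operatorname{cl\,conv}M_{\hat a+\eta e}$ for all $j$.

(ii) The end points have a cluster point $c$ with $\tau(c)=\exp(-L)\tau(a)$ and $\hat c\le\hat a$. If $L>0$ and $c=a$, then $\hat a\in M$.

*Proof.* We first prove (ii) under the additional assumption that all $p_j$ of all chains lie in one compact set. Then the chains and their points $p_j$ lie in a compact convex set, of diameter $D$ say.

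Let $x_k(\cdot)$ be the piecewise linear curve with $x_k(h_1+\dots+h_j)=b_j$, constant after time $L_k$. These curves have Lipschitz constant $D$. By the Arzelà–Ascoli theorem a subsequence converges uniformly to a Lipschitz curve $x(\cdot)$. Put $c:=x(L)$.

Let $0<s<t<L$. For large $k$ in the subsequence, $(x_k(t)-x_k(t-s))/s$ is a convex combination of vectors $p_j-b_{j-1}$ with
$$\|b_{j-1}-x(t)\|\le(D+1)s,\qquad p_j\in N_{(D+2)s}(x(t)).$$
Let $k\to\infty$ and use the upper semicontinuity of $N$. We obtain points $p(s)\in N_0(x(t))$ with
$$x(t-s)=x(t)+s\,(x(t)-p(s))+o(s)\qquad(s\downarrow0).$$
Lemma 1(iii) and the Lipschitz continuity of $\tau$ now give

(5) $\quad\tau(x(t-s))=(1+s)\,\tau(x(t))+o(s),$

(6) $\quad\hat x(t-s)=\hat x(t)+s\,(\hat x(t)-p(s))+o(s).$

By (5), the Lipschitz function $\tau\circ x$ has derivative $-\tau\circ x$ almost everywhere. Hence $\tau(c)=\exp(-L)\tau(a)$. Since $p(s)\le\hat x(t)$, (6) shows that $\langle y^*,\hat x(\cdot)\rangle$ is nonincreasing for every $y^*\in P^*$. Hence $\hat c\le\hat x(t)\le\hat a$.

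If $L>0$ and $c=a$, then $\hat x(\cdot)$ is constant, and (6) yields $0\in\operatorname{cl\,conv}(\hat a-M_{\hat a})$. By (2), $\hat a\in M$.

Now we drop the additional assumption. For large $k$,

(7) $\quad\hat b\le\hat a+\tfrac\eta2e\ \Longrightarrow\ N_{\delta_k}(b)\subset\operatorname{cl\,conv}M_{\hat a+\eta e}.$

Suppose that infinitely many chains contain a point violating the premise of (7). Cut each of them at its first such point, and pass to a subsequence with convergent lengths. By (7), the case already treated applies to the shortened chains. Their end points therefore have a cluster point $c$ with $\hat c\le\hat a$. But the premise of (7) holds in a neighbourhood of $c$, a contradiction.

This proves (i). By (i) the additional assumption is satisfied, so (ii) holds in general. q.e.d.

## 4. The general case

In this section $E$ need not be closed. A limit of efficient points may then be far above another point of $M$. To measure this we define, for $\tau(c)\le0$,
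$$\omega(c):=\max\{\sigma(c-y)\mid y\in M_c\}.$$
The function $\omega$ is increasing, vanishes on $E$, and is upper semicontinuous by (1). Let
$$\Omega_\varepsilon:=\{c\mid\tau(c)=0,\ \omega(c)<\varepsilon\}.$$
The following coincidence lemma will take the place of convexity, here and in Section 6.

**Lemma 3.** Let $\Delta\subset\mathbb R^d$ be nonempty, compact and convex, let $\gamma:\Delta\to U$ be continuous, and let $\varepsilon>0$. Put
$$\Lambda:=\{c\in\Omega_\varepsilon\mid c<\gamma(u)\text{ for some }u\in\Delta\}.$$
Then for every continuous $\theta:\Lambda\to\Delta$ there exists $c\in\Lambda$ with $c<\gamma(\theta(c))$.

*Proof.* Choose an upper bound $b^*$ of $\gamma(\Delta)$, and let $W:=\operatorname{cl\,conv}(\gamma(\Delta)\cup M_{b^*})$. The set
$$Z:=\{(b,y)\mid b\in W,\ \hat b\le b^*,\ y\in N(b),\ \sigma(\hat b-y)\ge\varepsilon\}$$
is compact, and so is its projection $G$ onto the first factor. If $G=\emptyset$, then $\widehat{\gamma(u)}\in\Lambda$ for all $u$, and it suffices to apply Brouwer's theorem to $u\mapsto\theta(\widehat{\gamma(u)})$.

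Let $G\ne\emptyset$, and put $Q:=\operatorname{cl\,conv}\{\hat b-y\mid(b,y)\in Z\}$. By (2) we can fix $L$ with

(8) $\quad L\cdot\operatorname{dist}(0,Q)>\operatorname{diam}\{\hat b\mid b\in W\}.$

For a large integer $m>L$ let $h:=L/m$. For $b\in W$ define
$$\lambda(b):=\max\{0,\,h-\operatorname{dist}(b,G)\},$$
$$\Pi(b):=\operatorname{cl\,conv}\{y\mid(b',y)\in Z\text{ for some }b'\text{ with }\|b'-b\|=\operatorname{dist}(b,G)\}.$$
The mapping $\Pi$ is upper semicontinuous, with nonempty compact convex values in $W$. We consider the implicit scheme

(9) $\quad b_0=\gamma(u),\qquad b_j\in(1-\lambda(b_j))\,b_{j-1}+\lambda(b_j)\,\Pi(b_j)\quad(j=1,\dots,m).$

Every solution of (9) is a $\delta$-chain of length at most $L$, with $\delta=h(1+\operatorname{diam}W)$. If $m$ is large enough, all solutions, for all $u\in\Delta$, satisfy

(10) $\quad\hat b_j<b_0\qquad(j=0,\dots,m).$

Otherwise we could choose violating chains with $m\to\infty$, with convergent lengths, and with starting points tending to some $a\in U$. This would contradict lemma 2(i) with $\eta=-\tau(a)/2$. We fix such an $m$.

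We claim that $b_m\notin G$ for every solution of (9). Suppose $b_j\in G$ with $j\ge1$. Then, with $s:=h/(1-h)$,
$$b_{j-1}=b_j+s(b_j-p)\quad\text{for some }p\in\Pi(b_j)\subset N_0(b_j).$$
By lemma 1(iii), $N(b_j)\subset N(b_{j-1})$ and
$$\hat b_{j-1}-\hat b_j=s(\hat b_j-p)\in sQ\subset P.$$
Together with (10) this gives $b_{j-1}\in G$. Thus $b_m\in G$ would imply $\hat b_0-\hat b_m\in msQ$. Since $ms\ge L$, this contradicts (8).

From the claim and (10) it follows that $\hat b_m\in\Lambda$. The end points of all solutions of (9) form a compact subset of $W$. By Tietze's theorem we extend $b\mapsto\theta(\hat b)$ from this set to a continuous mapping $\tilde\theta:W\to\Delta$.

The relations (9), together with $u=\tilde\theta(b_m)$, are a fixed point problem on the compact convex set $\Delta\times W^m$. The corresponding mapping is upper semicontinuous, with nonempty compact convex values. By the Kakutani–Fan–Glicksberg theorem it has a fixed point. Then $c:=\hat b_m$ satisfies $c<b_0=\gamma(\theta(c))$. q.e.d.

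**Theorem 1.** Let $M$ be a Kolmogorov set with compact sections. Then $E\cap(b-\operatorname{int}P)$ is path-connected for every $b\in U$. In particular, $E$ is path-connected and locally path-connected.

*Proof.* Fix $b\in U$ and $\varepsilon>0$. Call $y,y'\in E\cap(b-\operatorname{int}P)$ *neighbours* if there exists $a<b$ with $y<a$, $y'<a$ and $\omega(a)<\varepsilon$. Each $y$ is its own neighbour, as one sees by taking $a=y+\mu e$ with small $\mu>0$. We claim that the equivalence relation generated in this way has only one class.

Let $c\in\Omega_\varepsilon$ with $c<b$. For small $\mu>0$, the point $a:=c+\mu e$ satisfies $a<b$ and $\omega(a)<\varepsilon$. All efficient points $y<a$ are then neighbours of one another. Hence the nonempty set $E\cap M_c$ lies in a single class, and this class is a locally constant function of $c$.

Suppose that $y_0$ and $y_1$ are not equivalent. Choose $a_i$ with $y_i<a_i<b$ and $\omega(a_i)<\varepsilon$. Let $\gamma:[0,1]\to U$ be the polygon from $a_0$ to $a_1$ through $b-\nu e$, where $\nu>0$ is so small that $a_0,a_1\le b-\nu e$. Put $\theta(c):=1$ if the class belonging to $c$ is that of $y_0$, and $\theta(c):=0$ otherwise.

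Lemma 3 gives $c$ with $c<a_{\theta(c)}$. So the class belonging to $c$ is that of $y_{\theta(c)}$. This contradicts the definition of $\theta$, and the claim follows.

Now let $y,y'\in E\cap(b-\operatorname{int}P)$. Attach them to the end points of $[0,1]$, and put $a_{[0,1]}:=b$. For $k=1,2,\dots$ apply the claim, with $a_I$ and $1/k$ in place of $b$ and $\varepsilon$, to each interval $I$ of generation $k-1$. We can thus divide $I$ into finitely many, and at least two, equal closed intervals $J$. Their end points carry efficient points which are $<a_J$, where
$$a_J<a_I,\qquad\omega(a_J)<1/k.$$

Let $I_1\supset I_2\supset\dots$ be intervals of successive generations containing $t$. The compact sets $M_{a_{I_k}}$ decrease. If $z,z'$ belong to all of them, then $\sigma(z'-z)\le\sigma(a_{I_k}-z)<1/k$ for all $k$. So $z'\le z$, and by symmetry $z'=z$. The intersection is therefore a single point $z(t)$. It is efficient, since every point of $M$ below it also belongs to the intersection.

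If $t$ is a division point, $z(t)$ is the point attached to $t$, for either choice of the intervals. Thus $z(\cdot)$ is well defined. It maps $I_k$ into $M_{a_{I_k}}$, and these compact sets shrink to $z(t)$. Hence $z(\cdot)$ is a continuous path from $y$ to $y'$ in $E\cap(b-\operatorname{int}P)$.

Finally, any two points of $E$ have a common strict upper bound, and by (1) the sets $E\cap(y+\mu e-\operatorname{int}P)$, $\mu>0$, form a neighbourhood base at $y\in E$. q.e.d.

## 5. The closed case

In this section we assume in addition that $E$ is closed. This holds, for instance, if every weakly efficient point is efficient.

**Theorem 2.** Let $M$ be a Kolmogorov set with compact sections, and let $E$ be closed.

(i) There exists a continuous mapping $s:U\to E$ with $s(b)<b$ for all $b\in U$.

(ii) $E$ is a retract of $Y$, and hence contractible.

(iii) $E\cap M_b$ is contractible for every $b\in U$. For every $b\in Y$, the set $E\cap N(b)$ is the intersection of a decreasing sequence of compact contractible sets.

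*Proof.* The set $E$ has compact sections and gives the same function $\tau$ as $M$. So it is itself a Kolmogorov set, and we may assume $M=E$.

(i) Call a chain from $b\in U$ to $b'$ *good* if

(11) $\quad\tfrac12\tau(b)<\tau(b')<0,\qquad b'<b,\qquad b'\in\operatorname{cl\,conv}(\{b\}\cup M_b).$

Let $V_k$ be the interior of the set of all $b$ such that $\tau(b)<-1/k$ and every $(1/k)$-chain of length 1 starting at $b$ is good.

The sets $V_k$ cover $U$. Otherwise there would be, for all large $k$, a $(1/k)$-chain of length 1 which is not good and starts at $a_k$, where $a_k\to a\in U$. By lemma 2(i) with $\eta=-\tau(a)/2$, the last condition of (11) holds for large $k$. The cluster point $c$ of lemma 2(ii) satisfies
$$\tau(c)=\exp(-1)\tau(a),\qquad c\le a+(\tau(a)-\tau(c))e<a.$$
So the other conditions of (11) hold for infinitely many $k$, a contradiction.

Let $(\pi_k)$ be a locally finite partition of unity on $U$ with $\operatorname{supp}\pi_k\subset V_k$. A partition of unity subordinate to the open balls of radius $1/k$ yields a continuous mapping $q_k:Y\to Y$ with $q_k(c)\in N_{1/k}(c)$. Starting from $b\in U$, for $k=1,2,\dots$ in turn apply $k$ times the mapping
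$$c\mapsto c+\frac{\pi_k(b)}k\,(q_k(c)-c),$$
and call the result $g(b)$. Locally only finitely many steps differ from the identity, so $g$ is continuous.

Let $k_0$ be the least index with $\pi_{k_0}(b)>0$. We have constructed a $(1/k_0)$-chain of length 1 from $b$ to $g(b)$. Since $b\in V_{k_0}$, this chain is good, and $1/k_0<|\tau(b)|$.

By (11), the iterates $g^m(b)$ decrease and stay in the compact set $\operatorname{cl\,conv}(\{b\}\cup M_b)$. As $P$ is closed and pointed, they converge to a point $s(b)<b$. Moreover $\tau(s(b))=0$. Lemma 2(ii), applied to the chains from $g^m(b)$ to $g^{m+1}(b)$, gives $s(b)\in M=E$.

For continuity, let $b_i\to b$ in $U$. We have $s(b_i)\le g^m(b_i)$ for each $m$. By (1), the sequence $(s(b_i))$ is relatively compact, and each of its cluster points $y$ belongs to $M$ and satisfies $y\le g^m(b)$ for all $m$. Hence $y\le s(b)$, and efficiency gives $y=s(b)$.

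(ii) Put $r(b):=b$ for $b\in E$, and $r(b):=s(\hat b+\operatorname{dist}(b,E)\,e)$ otherwise. Continuity at the points of $E$ follows from (1).

(iii) For $y\in M_b$ put $H(y,0):=y$ and $H(y,t):=s(y+t(b-y))$ for $0<t\le1$. This is well defined by lemma 1(ii), and continuous at $t=0$ by (1). It contracts $M_b$ within itself to $s(b)$. Finally, $N(b)=\bigcap_kM_{\hat b+e/k}$. q.e.d.

Let us specialize theorem 2 to approximation in a Banach space $X$. A set $A\subset X$ is a *sun* if each $x\notin A$ has a nearest point $y\in A$ which is also nearest to $y+\lambda(x-y)$ for all $\lambda>0$. It is a *strict sun* if nearest points exist and all of them have this property. It is *boundedly compact* if its intersections with closed balls are compact. Take

(12) $\quad Y=X\times\mathbb R,\quad P=\{(x,r)\mid\|x\|\le r\},\quad e=(0,1),\quad M=A\times\{0\}.$

Then $\sigma(x,r)=\|x\|+r$, the sections correspond to intersections of $A$ with closed balls, and (3) is the problem of best approximation. We have $E=M$. By lemma 1(i), strict suns give Kolmogorov sets. Evaluating $s$ at $(x,\operatorname{dist}(x,A)+\varepsilon)$, we obtain:

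**Corollary.** Let $A$ be a boundedly compact strict sun in a Banach space $X$. Then $A$ is a retract of $X$. Its intersection with a closed ball is contractible whenever the open ball meets $A$. Every set of nearest points is a decreasing intersection of compact contractible sets, and hence is acyclic in Čech cohomology. For each $\varepsilon>0$ there exists a continuous mapping $s_\varepsilon:X\to A$ with $\|x-s_\varepsilon(x)\|<\operatorname{dist}(x,A)+\varepsilon$ for all $x$.

*Remark.* We do not know whether $E$ is contractible when it is not closed. Thus theorem 2 does not contain the results of [5], [12], [14], which in their settings do not require $E$ to be closed.

## 6. Reduction to finitely many constraints

We now return to the problem of [8],

(13) $\quad\text{w-eff}\,\{F(x),P\mid x\in C,\ f(t,x)\le0\ \ \forall t\in T\}.$

A feasible point $x^o$ solves (13) iff no feasible $x$ satisfies $F(x)<F(x^o)$. Let $\mathcal C(T)$ be the space of continuous real functions on $T$. We assume:

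- $C$ and $T$ are compact Hausdorff spaces;
- $F:C\to Y$ and $f:T\times C\to\mathbb R$ are continuous;
- the outcome set $M:=\{(F(x),f(\cdot,x))\mid x\in C\}$ is a Kolmogorov set in $Y\times\mathcal C(T)$, ordered by $P\times\mathcal C(T)_+$;
- $M$ has topological dimension at most $n$.

The last requirement is met if $C\subset\mathbb R^n$ and $x\mapsto(F(x),f(\cdot,x))$ is injective or Lipschitz. For a feasible point $x^o$ let $T^o:=\{t\in T\mid f(t,x^o)=0\}$.

**Theorem 3.** Assume in addition that

(14) for each finite $\mathcal T\subset T^o$ some $x\in C$ satisfies $f(t,x)<0$ for all $t\in\mathcal T$.

Then $x^o$ solves (13) if and only if there exists $\mathcal T\subset T^o$ with $|\mathcal T|\le n$ such that the following system has no solution:

(15) $\quad x\in C,\qquad f(t,x)<0\quad\forall t\in\mathcal T,\qquad F(x)<F(x^o).$

*Proof.* Adjoin an isolated index $0$ to $T$. For $z=(y,\varphi)\in Y\times\mathcal C(T)$ put $g_0(z):=\sigma(y-F(x^o))$ and $g_t(z):=\varphi(t)$ for $t\in T$. These functions are increasing. We first establish a theorem of Helly type:

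(16) Let $T'\subset T\cup\{0\}$ be closed. If any $n+1$ or fewer of the inequalities $g_t(z)<0$ $(t\in T')$ have a common solution in $M$, then all of them have one.

By compactness of $(T')^{n+1}$, the hypothesis remains true with $g_t(z)<r$ for some $r<0$. Since $M$ is compact, it suffices to solve every finite subsystem $g_j(z)<r$ $(j\in J)$. We use induction on $k:=|J|\ge n+2$.

By the induction hypothesis there exist $z_i\in M$ $(i\in J)$, $r'<r$ and $\mu>0$ with $g_j(z_i)\le r'-\mu$ for all $j\in J\setminus\{i\}$. Suppose that no $z\in M$ satisfies $g_j(z)\le r'$ for all $j\in J$. Let $\Delta$ be the unit simplex in $\mathbb R^J$. Normalizing the vector $\big((g_j(z)-r')^+\big)_{j\in J}$ gives a continuous mapping $\psi_0:M\to\Delta$.

On a compact metric space of dimension at most $k-2$, every continuous mapping from a closed subset into the $(k-2)$-sphere extends to the whole space [7, Thm. VI 4]. So there is a continuous $\psi:M\to\partial\Delta$ which agrees with $\psi_0$ on $\psi_0^{-1}(\partial\Delta)$. In particular,

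(17) $\quad g_j(z)\le r'\ \Longrightarrow\ \psi(z)_j=0.$

Define $\theta:M\to\Delta$ by normalizing the nonzero vector $\big(\max_i\psi(z)_i-\psi(z)_j\big)_{j\in J}$. Further, put
$$\rho(u,t):=r'+k\sum_{i\in J}u_i\,(g_t(z_i)-r'+\mu)^+,\qquad\gamma(u):=\big(F(x^o)+\rho(u,0)e,\ \rho(u,\cdot)|_T\big).$$
If $u_i\ge1/k$, then $z_i<\gamma(u)$. So $\gamma$ maps $\Delta$ into $U$. If $u_j=0$, then $g_j(\gamma(u))=\rho(u,j)=r'$.

The order unit norm $|\cdot|$ belonging to $(e,1)$ is continuous, and so induces the given topology on the compact set $M$. Extend $\theta$ to a $|\cdot|$-continuous mapping of the whole space into $\Delta$. Lemma 3 gives $c_\varepsilon\in\Omega_\varepsilon$ with $c_\varepsilon<\gamma(\theta(c_\varepsilon))$. Any $z_\varepsilon\in M_{c_\varepsilon}$ satisfies $|c_\varepsilon-z_\varepsilon|<\varepsilon$. A cluster point $z\in M$ of the $z_\varepsilon$, as $\varepsilon\downarrow0$, therefore satisfies $z\le\gamma(\theta(z))$.

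Choose $j$ with $\psi(z)_j$ maximal. Then $\theta(z)_j=0$, and hence $g_j(z)\le r'$. By (17), $\psi(z)_j=0$, which is impossible. This proves (16).

Now let $z^o:=(F(x^o),f(\cdot,x^o))$ and $b:=(F(x^o),0)$, so that $z^o\le b$.

Let $x^o$ solve (13). Then $b\notin U$. If some $z\in M$ satisfied $g_t(z)<0$ on $T^o\cup\{0\}$, compactness of $T$ would give $z<z^o+\lambda(b-z^o)$ for large $\lambda$. Lemma 1(ii) would then give $b\in U$. So by (16) at most $n+1$ of these inequalities are already inconsistent. By (14), the index $0$ is among them. The other indices form $\mathcal T$.

Conversely, let $\xi$ be feasible with $F(\xi)<F(x^o)$. By (14) and (16), some $z\in M$ satisfies $g_t(z)<0$ on $T^o$. The preceding argument, with $(F(x^o)+e,0)$ in place of $b$, shows that this point lies in $U$. So some $z'\in M$ satisfies $g_t(z')<0$ on all of $T$.

With $z^\xi:=(F(\xi),f(\cdot,\xi))\le b$ we then have $z'<z^\xi+\lambda(b-z^\xi)$ for large $\lambda$. By lemma 1(ii), $b\in U$. Hence (15) is solvable for every $\mathcal T$. q.e.d.

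Assumption (14) and the bound $n$ are those of [8, Thm. 3]. For convex data, separation converts the inconsistency of (15) into the multiplier condition given there.

## 7. Weakening of the assumptions

Both constructions of this section are in the setting (12), where all points are efficient. First we drop compactness. Koshcheev [10] found a disconnected sun, but we know of no earlier disconnected strict sun. The device of adding a new coordinate for each point goes back to Klee [9]. Let $\mathfrak c$ be the initial ordinal of the continuum.

**Theorem 4.** The non-separable Banach space $X=\ell_1(\mathfrak c)$ contains a closed disconnected sun $A$ such that every $x\in X$ has exactly one nearest point in $A$. In particular, $A$ is a strict sun.

*Proof.* Let $u_\alpha$ $(\alpha<\mathfrak c)$ be the unit vectors, $X_\alpha$ the closed span of $\{u_\beta\mid\beta<\alpha\}$, and $Q_\alpha$ the coordinate projection onto $X_\alpha$. Since $\mathfrak c$ has uncountable cofinality, $X$ is the union of the $X_\alpha$, $\alpha<\mathfrak c$. Well-order $X$ in type $\mathfrak c$.

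For $1\le\alpha<\mathfrak c$ let $z_\alpha$ be the first point of $X_\alpha$ which lies on none of the lines
$$\ell_\beta:=z_\beta+\mathbb Ru_\beta\qquad(1\le\beta<\alpha).$$
Such a point exists, since each of these lines meets $X_1$ at most once. The lines are pairwise disjoint. They cover $X$, because an uncovered point would be preceded by continuum many points $z_\alpha$.

Call a function on $X_\alpha$ $(1\le\alpha\le\mathfrak c)$ *admissible* if it is 1-Lipschitz and increases with slope 1 along each $\ell_\beta$, $\beta<\alpha$, in the direction $u_\beta$.

We first construct an admissible function $\varphi$ on $X$ whose defect
$$\rho(x,x'):=\|x'-x\|-\varphi(x')+\varphi(x)\ge0$$
has the following properties:

(18) $\quad$ if $x\ne x'$ and $\rho(x,x')=0$, then $x$ and $x'$ lie on the same line $\ell_\beta$;

(19) $\quad\rho(x,x')\ge\exp(-\|x-Q_\beta x\|)\,\rho(Q_\beta x,Q_\beta x')\quad$ for all $\beta\ge1$.

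Put $\varphi:=0$ on $X_1$. Suppose that $\varphi$ has been defined on $X_\alpha$, and write $z:=z_\alpha$, $u:=u_\alpha$. With $\chi(r):=\frac12+\frac1\pi\arctan r$ define on $X_\alpha$
$$R(x):=\tfrac12\min\{1,\rho(x,z)\}\,\chi(\varphi(x)),\qquad S(x):=\tfrac12\min\{1,\rho(z,x)\}\,\chi(-\varphi(x)).$$
By (18), both functions vanish only at $z$. For $x\ne x'$ we claim

(20) $\quad R(x)-R(x')<\rho(x,x'),\qquad S(x')-S(x)<\rho(x,x').$

We have $\rho(x,z)-\rho(x',z)\le\rho(x,x')$ and $\varphi(x)-\varphi(x')\le\rho(x,x')$. Therefore
$$R(x)-R(x')\le\tfrac12\big(1+\tfrac1\pi\big)\rho(x,x'),$$
which settles the case $\rho(x,x')>0$. If $\rho(x,x')=0$, then $x'\ne z$ by (18), $\rho(x,z)\le\rho(x',z)$, and $\varphi(x)<\varphi(x')$. So $R(x)<R(x')$. The inequality for $S$ follows on replacing $\varphi$ by $-\varphi$ in this argument.

For $x\in X_\alpha$ and $t\ge0$ put
$$\varphi(x+tu):=\varphi(x)+t-(1-\exp(-t))R(x),$$
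$$\varphi(x-tu):=\varphi(x)-t+(1-\exp(-t))S(x).$$
By (20), for every real $t$,
$$\rho(x+tu,x'+tu)\ge\exp(-|t|)\,\rho(x,x'),$$
with strict inequality if $t\ne0$ and $x\ne x'$. Moreover $t\mapsto\varphi(x+tu)$ has slopes in $[\frac12,1]$. They equal 1 if $x=z$, and are smaller than 1 otherwise. Since the norm is additive over disjoint coordinates,
$$\begin{aligned}\rho(x+tu,x'+t'u)&=\rho(x+tu,x'+tu)+\rho(x'+tu,x'+t'u)\\&=\rho(x+tu,x+t'u)+\rho(x+t'u,x'+t'u),\end{aligned}$$
and all terms on the right are nonnegative. This gives admissibility and (19) on $X_{\alpha+1}$. If the defect of two distinct points vanishes, then either $t=t'=0$ or $x=x'=z$. So (18) holds as well.

At a limit ordinal $\alpha$ extend $\varphi$ to $X_\alpha$ by continuity. Admissibility and (19) persist. Let $x\ne x'$ and $\rho(x,x')=0$. By (19), for all large $\beta<\alpha$ the distinct points $Q_\beta x$ and $Q_\beta x'$ lie on one of our lines. This line is determined by the only nonzero coordinate of $Q_\beta(x'-x)$, so it does not depend on $\beta$. It therefore contains $x$ and $x'$. This completes the construction of $\varphi$.

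Next define a linear functional $g$ of norm 1 by $g(u_0):=1$ and, for $\alpha\ge1$, by $g(u_\alpha):=-1$ if $g(z_\alpha)\ge0$ and $g(u_\alpha):=1$ otherwise. Put $\psi:=1-|g|$ on $X_1$, and recursively
$$\psi(x+tu_\alpha):=\max\{\psi(x)+t,\ 1-|g(x+tu_\alpha)|\}\qquad(x\in X_\alpha,\ t\in\mathbb R),$$
extending by continuity at limit ordinals. Then $\psi$ is 1-Lipschitz and $\psi\ge1-|g|$. Since $|g(z_\alpha+tu_\alpha)|\ge|g(z_\alpha)|-t$ for all real $t$, the first term attains the maximum on $\ell_\alpha$. So $\psi$ is admissible.

Finally let
$$h:=\psi+\chi(\varphi-\psi),\qquad A:=\{x\in X\mid h(x)\le0\}.$$
By the mean value theorem, each increment of $h$ is a convex combination, with positive weights, of the corresponding increments of $\varphi$ and $\psi$. So $h$ is admissible, and its defect satisfies (18). Since $0<\chi<1$, the closed set $A$ contains $\pm2u_0$ and misses the hyperplane $g=0$. Thus $A$ is disconnected.

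Let $x\notin A$, say $x\in\ell_\alpha$, and put $y:=x-h(x)u_\alpha\in A$. For $y'\in A$ we have
$$\|x-y'\|\ge h(x)-h(y')\ge h(x)=\|x-y\|.$$
Equality throughout forces $y'\in\ell_\alpha$ and $h(y')=0$, i.e., $y'=y$. So $y$ is the only nearest point to $x$. The same argument applies to every point of the ray from $y$ through $x$. q.e.d.

Thus in theorems 1 and 2 compactness of the sections cannot be replaced by closedness of $M$, even if all problems (3) are uniquely solvable.

Now we keep compactness, but require (4) at only one solution of each problem (3). In the setting (12) this means that $A$ is a sun. Suns in finite-dimensional normed spaces are path-connected [6]. For finite complexes this is the only restriction on their homotopy type.

**Theorem 5.** Every connected finite simplicial complex $K$ is homotopy equivalent to a sun in some finite-dimensional normed space with polyhedral unit ball.

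*Proof.* If two non-adjacent vertices have a common neighbour, we add the edge between them and the triangle on the three vertices. This preserves the homotopy type. So we may assume that all pairs of vertices are edges. If $K$ is then a simplex, a single point will do. Otherwise let $\mathcal S$ be the family of minimal vertex sets which are not faces. Each $S\in\mathcal S$ has $|S|\ge3$.

Let
$$I:=\{(S,v,i)\mid S\in\mathcal S,\ v\in S,\ 1\le i\le4\}.$$
The indices with first entry $S$ form a *block* of size $4|S|$. Let $I_v$ be the set of indices with second entry $v$. Let $X\subset\mathbb R^I$ consist of the vectors whose sum over each block is 1. We use the maximum norm. After a translation, $X$ is a normed space with polyhedral unit ball. Put
$$A_v:=\{x\in X\mid x_j\le0\ \ \forall j\in I_v\},\qquad A:=\bigcup_vA_v.$$
The sets $A_v$ $(v\in V)$ have a common point iff $V$ contains no member of $\mathcal S$, i.e., iff $V$ is a face of $K$. By the nerve theorem for finite families of convex polyhedra, $A$ is homotopy equivalent to $K$.

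Let $x\in X\setminus A$, and let
$$d:=\min_v\max_{j\in I_v}x_j>0,$$
with the minimum attained at $w$. For each vertex $v$ choose $j(v)\in I_v$ with $x_{j(v)}\ge d$. Let $J$ consist of $I_w$ and all the $j(v)$. The block of $S$ contains at most $|S|+3\le2|S|$ elements of $J$, which is at most half its size. Hence there exists $u$ with $\|u\|=1$, with $u_j=1$ on $J$, and with all block sums zero.

Then $y:=x-du\in A_w$. For $\lambda>0$, each coordinate $j(v)$ of $y+\lambda(x-y)$ is at least $\lambda d$. So this point has distance at least $\lambda d$ from every $A_v$, and its distance from $y$ equals $\lambda d$. Hence $A$ is a sun. q.e.d.

For the boundary of a triangle, the construction gives a sun in dimension 11 which is not simply connected. By the corollary to theorem 2, no boundedly compact strict sun can behave in this way.
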